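\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hP}{\hat{\Psi}_n}
\newcommand{\hG}{\hat{\Gamma}_n}
\newcommand{\tp}{\underset{p}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}

\begin{center}
{\LARGE\bf Universal validity and generic failure of the residual-based bootstrap for functional autoregressions\par}
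\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In functional regression with independent data, every number $k_n\to\infty$, $k_n=o(n)$, of principal components gives consistent residuals and predictions in every model. We prove that for functional autoregressions no such sequence exists. However slowly $k_n$ grows, a generic model has a subsequence of sample sizes along which the residuals collapse to zero and bootstrap confidence intervals for the mean have coverage tending to zero. This happens even among Gaussian models. The remedy is to discard sample eigenvalues below a threshold $\tau_n\to0$: the residual distribution and the predictor are universally consistent if and only if $\liminf n\tau_n>0$. With an additional factor $\log^4n$, the residual-based bootstrap is valid for the mean and for partial sums of all Lipschitz functions of the data, under second moments alone.
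\end{abstract}

\section{Introduction}

The basic model for a time series with values in a Hilbert space $\cH$ is the functional autoregression, or FAR(1)-process,
\begin{equation}\label{FAR}
X_{t+1}=\Psi X_t+\epsilon_{t+1},
\end{equation}
with a bounded linear operator $\Psi$ and i.i.d.\ innovations. Following \citet{Bosq}, one usually estimates $\Psi$ by regressing $X_{t+1}$ on the leading $k_n$ sample principal components of $X_t$. \citet{FN} showed that the residuals of this fit approximate the innovation distribution in the Mallows metric. They deduced that resampling the residuals is valid for the sample mean and for covariance operators. Their conditions on $k_n$ involve the eigenvalues $\lambda_j$ of the covariance operator, through the gaps $\lambda_j-\lambda_{j+1}$ and through a bound implying $1/\lambda_{k_n}=o(n^{1/4})$. These quantities are unknown. We ask which truncation rules work \emph{whatever the model is}.

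Two partial answers are available. \citet{Mas} obtained a central limit theorem for the predictor for any $k_n\to\infty$ with $k_n=o(n^{1/4}/\log n)$, and stressed the value of such a universal sequence. He assumes smoothness of $\Psi$ and regularly decaying eigenvalues, and his proof uses $\sum_{j\ge k}\lambda_j=O(k\lambda_k)$. \citet{HK} dispensed with conditions on the eigenvalues. Under fourth moments, they proved consistency of the predictor if only sample eigenvalues of larger order than $n^{-1/2}$ are retained. Other work replaces truncation by ridge regularization \citep{MR,Zhao}, or studies sieve and frequency domain resampling \citep{Pap,PS,RKP}. For principal component regression with independent data, compare \citet{HW}.

With independent data, the number of components alone controls overfitting (Proposition \ref{reg}). One might expect the same for (\ref{FAR}), at least if $k_n$ grows slowly enough. Our main result is that this is false for every sequence $k_n$. The sample scores at time $t$ are entries of eigenvectors of the Gram matrix $(\ip{X_s}{X_t})$, and these depend on the whole sample. A high-dimensional component of arbitrarily small variance and autocorrelation can make the eigenvectors behave like band-pass filtered versions of lagged observations. A band-limited series is determined by its past. Hence a bounded number of scores at time $t$ can reveal the innovation at time $t+1$ almost exactly. It is known that serially correlated noise can produce spurious factors and impair forecasts \citep{OW,BK}. Here the noise is arbitrarily close to white, and the damage comes from information about the future.

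We also identify the exact remedy: the smallest retained sample eigenvalue has to be of order at least $1/n$. This is far beyond the range in which the usual bounds control the estimate of $\Psi$ in operator norm, and such control is how \citet{FN} obtain stability of the bootstrap recursion. We derive stability directly from the normal equations.

Section \ref{secmod} fixes the model and the truncation rules. Section \ref{secres} characterizes the rules for which residuals and predictions are always consistent. Section \ref{secboot} treats validity and failure of the bootstrap. The proofs are collected in the appendix.

\section{The Model and the Truncation Rules}\label{secmod}

Let $\cH$ be real, separable and infinite-dimensional, with a fixed but arbitrary orthonormal basis $e_1,e_2,\ldots$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\cS$ the Hilbert-Schmidt norm and $A^T$ the adjoint. We put $(y\otimes z)x=\ip yx z$. Our only standing assumption is
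\begin{itemize}
\item[(A)] $\|\Psi\|\le\rho$ for some $0<\rho<1$; the $\epsilon_t$ are i.i.d.\ with law $F$, $\E\epsilon_t=0$ and $\E\|\epsilon_t\|^2<\infty$; and $X_t=\sum_{h\ge0}\Psi^h\epsilon_{t-h}$.
\end{itemize}
Let $\Gamma=\E X_0\otimes X_0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$. From $X_0,\ldots,X_n$ we form
$$
\hG=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t=\sum_j\hat\lambda_j\,\hat v_j\otimes\hat v_j,\qquad \hat C_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_{t+1},
$$
with $\hat\lambda_0=\infty$ and $\hat\lambda_1\ge\hat\lambda_2\ge\ldots$. For a possibly random $\hat k$ with $\hat\lambda_{\hat k}>0$, let
$$
\hG^\dagger=\sum_{j\le\hat k}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,\qquad \hP=\hat C_n\hG^\dagger,\qquad \hat\epsilon_t=X_t-\hP X_{t-1}.
$$
If $\hat\Pi$ is the projection onto $\cV=\operatorname{span}(\hat v_1,\ldots,\hat v_{\hat k})$, then
\begin{equation}\label{dec}
\hP=\Psi\hat\Pi+\Delta_n,\qquad \Delta_n=\Xi_n\hG^\dagger,\qquad \Xi_n=\frac1n\sum_{t=1}^nX_{t-1}\otimes\epsilon_t .
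\end{equation}
We are particularly interested in the rules
\begin{equation}\label{rule}
\hat k=\max\{j\le k_n:\hat\lambda_j>\tau_n\},\qquad k_n\to\infty,\quad k_n=o(n),\quad 0\le\tau_n\to0,
\end{equation}
with deterministic $k_n,\tau_n$. The classical estimate with $k_n$ components is the case $\tau_n=0$.

We shall need the fit in the time domain. For $a\in\cH$ let
$$
f(a)=n^{-1/2}(\ip a{X_t})_{t=0}^{n-1},\qquad f_+(a)=n^{-1/2}(\ip a{X_{t+1}})_{t=0}^{n-1}.
$$
The Gram matrix $G=(\ip{X_s}{X_t})_{s,t=0}^{n-1}$ has eigenvalues $n\hat\lambda_j$, and $f(\cV)$ is spanned by its leading $\hat k$ eigenvectors. Let $P$ be the projection of $\mathbb R^n$ onto $f(\cV)$. The operator $\hP^T$ maps into $\cV$, and $\hP\hG=\hat C_n$ on $\cV$. This gives the normal equations
\begin{equation}\label{normal}
f(\hP^Ta)=Pf_+(a),\qquad n^{-1/2}(\ip a{\hat\epsilon_t})_{t=1}^n=(I-P)f_+(a),\qquad a\in\cH .
\end{equation}

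The Mallows metric $d_p(F,F')$ is the infimum of $(\E\|Y-Y'\|^p)^{1/p}$ over all couplings of $Y\sim F$ and $Y'\sim F'$; see \citet{BF}. For the negative results we consider three spaces of models $(\Psi,F)$. In each of them $\|\Psi\|<1$, $F$ is centered with finite fourth moment, and laws are compared by $d_4$.
\begin{itemize}
\item[$\cM_1$:] $\Psi$ is Hilbert-Schmidt, with the norm $\|\cdot\|_\cS$.
\item[$\cM_2$:] $\Psi$ is compact, with the operator norm, and $F$ is Gaussian.
\item[$\cM_3$:] $\Psi$ is compact, with the operator norm.
\end{itemize}
These are open subsets of complete metric spaces. A property is \emph{generic} if it holds on a countable intersection of open dense sets; by Baire's theorem it then holds on a dense set. We call a model \emph{regular} if $\Gamma$ is injective, its eigenvalues are simple, and the normal limit of $\sqrt n\ip{\bar X_n}{e_1}$, where $\bar X_n=n^{-1}\sum_{t=0}^{n-1}X_t$, has positive variance. Regular models in $\cM_1$ satisfy all the model assumptions i)--iii) of \citet[Theorem 3.1]{FN}.

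\section{Approximation of the innovation distribution and of the predictor}\label{secres}

Let $\hat F_n$ be the empirical distribution of the centered residuals $\hat\epsilon_t-n^{-1}\sum_{s=1}^n\hat\epsilon_s$, $1\le t\le n$. Let $X'$ be a copy of $X_0$ that is independent of the sample.

\begin{thm}\label{pos}
Assume (A), $\hat\lambda_{\hat k+1}\tp0$ and $1/\hat\lambda_{\hat k}=O_p(n)$. Then
$$
d_2(\hat F_n,F)\tp0\qquad\text{and}\qquad \|\hP X'-\Psi X'\|\tp0 .
$$
\end{thm}

The proof gives $\|\hP\|=o_p(\sqrt n)$. Hence $X'$ may be replaced by $X_{n+h}$ for $h\ge\log^2n$, since $X_{n+h}$ differs from an independent copy by $O_p(\rho^h)$. We make no claim for $h=0$.

The next theorem shows that no bound on the number of components can replace the condition on $\hat\lambda_{\hat k}$.

\begin{thm}\label{neg}
Let $\hat k$ be given by (\ref{rule}) with $\liminf n\tau_n=0$, for instance with $\tau_n=0$.\\
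a) A generic model in $\cM_1$, and a generic model in $\cM_2$, is regular and satisfies
$$
\frac1n\sum_{t=1}^n\|\hat\epsilon_t\|^2\tp0
$$
along a subsequence. Along it, $\hat F_n$ converges to the point mass at $0$.\\
b) A generic model in $\cM_3$ is regular, and there is $c>0$ such that, with probability tending to $1$ along a subsequence,
$$
\pr\big(\|\hP X'-\Psi X'\|>c\ \big|\ X_0,\ldots,X_n\big)>1/5 .
$$
\end{thm}

The rule (\ref{rule}) satisfies $\hat\lambda_{\hat k+1}\le\max(\tau_n,\tr\hG/k_n)\tp0$. So the two theorems combine into a characterization.

\begin{cor}\label{iff}
For a rule (\ref{rule}), the following are equivalent:\\
i) $\liminf n\tau_n>0$;\\
ii) $d_2(\hat F_n,F)\tp0$ for all models satisfying (A);\\
iii) $d_2(\hat F_n,F)\tp0$ for all regular models in $\cM_1$;\\
iv) $d_2(\hat F_n,F)\tp0$ for all regular models in $\cM_2$;\\
v) $\|\hP X'-\Psi X'\|\tp0$ for all models satisfying (A).
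\end{cor}

The sequence $k_n$ does not appear in i). For independent data it is instead the threshold that is superfluous, as the following elementary fact shows.

\begin{prop}\label{reg}
Let $Y_t=\Psi X_t+\epsilon_t$, $0\le t<n$, with bounded $\Psi$ and independent i.i.d.\ sequences $(X_t)$, $(\epsilon_t)$, both centered and square integrable. Define $\hP$ and the residuals with $Y_t$ in place of $X_{t+1}$. Then both conclusions of Theorem \ref{pos} hold for every rule (\ref{rule}).
\end{prop}

Genericity is a topological notion, and it does not say that such models are frequent in applications. The models we construct have long flat stretches of eigenvalues, which the usual decay assumptions exclude. At a given sample size they are vector autoregressions with strong components, a few weak ones, and high-dimensional noise.

\section{The residual-based bootstrap}\label{secboot}

We use the resampling scheme of \citet{FN}. A star on $\E$ or $\var$ indicates conditioning on the data.

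\textbf{1)} Draw $\epsilon_1^*,\ldots,\epsilon_n^*$ independently from $\hat F_n$.

\textbf{2)} Put $X_t^*=\hP X_{t-1}^*+\epsilon_t^*$. The initial value $X_0^*$ is any function of the data with $\|X_0^*\|=O_p(1)$, such as $X_0$ or $0$.

\subsection{Bootstrapping means and partial sums}

Let $\phi$ be a Lipschitz map from $\cH^{m+1}$ into a separable Hilbert space, and let
$$
T_{n,j}=\frac1{\sqrt n}\sum_{t=0}^{j}\big(\phi(X_t,\ldots,X_{t+m})-\E\phi(X_t,\ldots,X_{t+m})\big),\qquad 0\le j\le n-m .
$$
Define $T_{n,j}^*$ in the same way from the $X_t^*$ and $\E^*$.

\begin{thm}\label{bootpos}
Assume (A), $\hat\lambda_{\hat k+1}\tp0$ and $1/\hat\lambda_{\hat k}=O_p(n/\log^4n)$. Given the data, the bootstrap series can be coupled with a copy $(T'_{n,j})_j$ of $(T_{n,j})_j$ such that
$$
\E^*\max_{j}\|T_{n,j}^*-T_{n,j}'\|^2\tp0 .
$$
Moreover, $n\,d_2^2(\bar X_n,\bar X_n^*)\tp0$, where $d_2$ compares the law of $\bar X_n$ with the conditional law of $\bar X_n^*=n^{-1}\sum_{t=0}^{n-1}X_t^*$.
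\end{thm}

The theorem covers CUSUM statistics as well as means. It applies to noncompact $\Psi$, such as the companion operator of a FAR($p$)-process whenever this satisfies (A), although no finite rank estimate is then consistent in operator norm. It covers autocovariance operators of radially clipped data. The unclipped ones are not Lipschitz and are not treated here.

\subsection{Failure for the sample mean}

\begin{thm}\label{bootneg}
Let $\hat k$ be given by (\ref{rule}) with $\liminf n\tau_n=0$. A generic model in $\cM_1$, and a generic model in $\cM_2$, is regular and satisfies
$$
n\var^*\ip{\bar X_n^*}{e_1}\tp0
$$
along a subsequence. Along it, the two-sided confidence interval for $\ip{\E X_0}{e_1}$ based on quantiles of $\ip{\bar X_n^*-\E^*\bar X_n^*}{e_1}$ has coverage tending to $0$, at every nominal level.
\end{thm}

Thus the bootstrap for the mean is universally valid if $\liminf n\tau_n/\log^4n>0$, and only if $\liminf n\tau_n>0$. We do not know whether the logarithmic factor can be removed.

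\section{Appendix - Auxiliary Lemmas and Proofs}

We write w.h.p.\ for ``with probability tending to 1''. Constants $C$ may change from line to line.

\subsection{Residuals and predictions}

Put $\nu_n=\|\Delta_n\hG^{1/2}\|_\cS$, so that $\nu_n^2=n^{-1}\sum_{t=0}^{n-1}\|\Delta_nX_t\|^2$.

\begin{lemma}\label{basic}
Assume (A), $\hat\lambda_{\hat k+1}\tp0$ and $1/\hat\lambda_{\hat k}=O_p(b_n)$ with $b_n\to\infty$. Then $\tr(I-\hat\Pi)\hG\tp0$, $\tr(I-\hat\Pi)\Gamma\tp0$ and $\nu_n^2=o_p(b_n/n)$.
\end{lemma}
\begin{proof}
By the ergodic theorem, $\hG\to\Gamma$ a.s.\ in trace norm. The first two claims follow from $\tr(I-\hat\Pi)\hG\le p\hat\lambda_{\hat k+1}+\sum_{j>p}\hat\lambda_j$ by letting $n\to\infty$ and then $p\to\infty$.

If $\Gamma v=\lambda v$ with $\lambda>0$ and $\|v\|=1$, then $\lambda v=\hG v+(\Gamma-\hG)v$, so
$$
\lambda\|(\hG^\dagger)^{1/2}v\|\le\|\hG\|^{1/2}+\hat\lambda_{\hat k}^{-1/2}\|\hG-\Gamma\|=o_p(b_n^{1/2}).
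$$
Let $\Pi_p$ project onto those of the first $p$ eigenvectors of $\Gamma$ which have positive eigenvalues. Then
$$
\nu_n=\|\Xi_n(\hG^\dagger)^{1/2}\|_\cS\le\|\Xi_n\|_\cS\,o_p(b_n^{1/2})+\|\Xi_n(I-\Pi_p)\|_\cS\,\hat\lambda_{\hat k}^{-1/2}.
$$
The summands of $\Xi_n$ are martingale differences. Hence $\E\|\Xi_n(I-\Pi_p)\|_\cS^2=n^{-1}\E\|\epsilon_1\|^2\sum_{j>p}\lambda_j$ for all $p\ge0$, and the last claim follows by taking $p$ large.
\end{proof}

The next lemma transfers information from the sample to a new observation. Its proof uses the Gaussian smoothing and change of measure familiar from PAC-Bayesian bounds \citep{Catoni}.

\begin{lemma}\label{ecf}
Assume (A). Let $\varphi(a)=\E e^{i\ip a{X_0}}$, $\varphi_n(a)=n^{-1}\sum_{t=0}^{n-1}e^{i\ip a{X_t}}$ and $\omega_n(r)=\E\sup_{\|a\|\le r}|\varphi_n(a)-\varphi(a)|$. If $r_n=o(\sqrt n)$, then $\omega_n(r_n)\to0$.
\end{lemma}
\begin{proof}
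Let $M_n$ be the Fourier transform of the signed measure $m_n=n^{-1}\sum_{t=0}^{n-1}(\delta_{X_t}-F(\cdot-\Psi X_{t-1}))$. For fixed $a$, $M_n(a)$ is an average of bounded martingale differences. Azuma's inequality gives $(\E|M_n(a)|^q)^{1/q}\le C\sqrt{q/n}$ for $q\ge2$.

Let $a$ range over the ball of radius $r$ in a finite-dimensional subspace. Let $g$ be standard normal in that subspace, $\sigma>0$ and $q=2+r^2/\sigma^2$. Then
$$
|M_n(a)-\E_gM_n(a+\sigma g)|\le\frac{\sigma^2}2\int\|x\|^2\,d|m_n|(x),
$$
and by H\"older's inequality
$$
|\E_gM_n(a+\sigma g)|=\big|\E_gM_n(\sigma g)e^{\ip ag/\sigma-\|a\|^2/(2\sigma^2)}\big|\le e^{1/2}\big(\E_g|M_n(\sigma g)|^q\big)^{1/q}.
$$
Neither bound depends on $a$. Take expectations, choose $\sigma^3=r/\sqrt n$, and let the subspace increase to $\cH$. This gives $\E\sup_{\|a\|\le r}|M_n(a)|\le C((r^2/n)^{1/3}+n^{-1/2})$.

With $\psi(a)=\E e^{i\ip a{\epsilon_0}}$, we have $\varphi(a)=\psi(a)\varphi(\Psi^Ta)$ and $|\varphi_n(a)-M_n(a)-\psi(a)\varphi_n(\Psi^Ta)|\le2/n$. Therefore
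$$
\omega_n(r)\le C\big((r^2/n)^{1/3}+n^{-1/2}\big)+\omega_n(\rho r).
$$
Iterate this $\lceil\log^2n\rceil$ times and finish with $\omega_n(r)\le2r\E\|X_0\|$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{pos}})
By (\ref{dec}) and Lemma \ref{basic} with $b_n=n$,
\begin{equation}\label{insample}
\frac1n\sum_{t=1}^n\|\hat\epsilon_t-\epsilon_t\|^2\le2\nu_n^2+2\|\Psi\|^2\tr(I-\hat\Pi)\hG\tp0 .
\end{equation}
The empirical law of the $\epsilon_t$ tends to $F$ in $d_2$ \citep[Lemma 8.4]{BF}, and their mean tends to $0$. Hence $d_2(\hat F_n,F)\tp0$.

Let $\E'$ denote integration over $X'$. As $\E'\|(I-\hat\Pi)X'\|^2=\tr(I-\hat\Pi)\Gamma\tp0$, only $\Delta_nX'$ remains. We have $\|\Delta_n\|_\cS\le\nu_n\hat\lambda_{\hat k}^{-1/2}=o_p(\sqrt n)$, so $\|\Delta_n\|_\cS=o_p(r_n)$ for some deterministic $r_n=o(\sqrt n)$. Integrating $\varphi_n-\varphi$ against $N(0,\Delta_n^T\Delta_n)$ gives
$$
\E'\big(1-e^{-\|\Delta_nX'\|^2/2}\big)\le\frac{\nu_n^2}2+\sup_{\|a\|\le r_n}|\varphi_n(a)-\varphi(a)|+\frac{2\|\Delta_n\|_\cS^2}{r_n^2}.
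$$
The right-hand side is $o_p(1)$ by Lemma \ref{ecf}.
\end{proof}

\begin{lemma}\label{lev}
For $A\ge0$ of finite rank, let $A^{[k]}$ be its inverse on the leading $\min(k,\operatorname{rank}A)$ eigenvectors, and $0$ on their complement. Put $A_+=A+x\otimes x$, $\beta=\ip{A^{[k]}x}x$ and $h=\ip{A_+^{[k]}x}x$. Then $\beta/(1+\beta)\le h$.
\end{lemma}
\begin{proof}
If $\operatorname{rank}A<k$, then either $x$ is outside the range of $A$ and $h=1$, or we may replace $k$ by the rank. So assume $\operatorname{rank}A\ge k$, and let $\pi,\pi_+$ be the products of the $k$ largest eigenvalues of $A,A_+$. The compression of $A_+$ to the leading eigenspace of $A$ has determinant $\pi(1+\beta)\le\pi_+$. The compression of $A$ to that of $A_+$ has determinant $\pi_+(1-h)\le\pi$. Thus $(1+\beta)(1-h)\le1$.
\end{proof}

For $A=n\hG$ and $x=X_n$, the number $h$ is the last diagonal entry of the projection onto the leading eigenvectors of the Gram matrix of $X_0,\ldots,X_n$.

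\begin{proof}(\textbf{Proposition \ref{reg}})
The decomposition (\ref{dec}), with $\Xi_n=n^{-1}\sum_tX_t\otimes\epsilon_t$, and the two trace statements of Lemma \ref{basic} remain valid. Given the regressors, $\nu_n^2$ has mean $\E\|\epsilon_0\|^2\hat k/n$, so (\ref{insample}) holds. Take $X'=X_n$. The conditional mean of $\|\Delta_nX'\|^2$ is at most $\beta\E\|\epsilon_0\|^2$, with $\beta$ as in Lemma \ref{lev} for $A=n\hG$, $x=X_n$, $k=k_n$. Exchangeability gives $\E h\le k_n/(n+1)$, so $\beta\tp0$.
\end{proof}

\subsection{Stability of the fitted recursion}

\begin{lemma}\label{stab}
Assume (A) and $\hat\lambda_{\hat k}\ge\tau:=n^{-1}\log^3n$ w.h.p. Let
$$
\chi_j=\sup\{\|f((\hP^T)^ja)\|:a\in\cV,\ \|f(a)\|\le1\}.
$$
Then w.h.p.\ $\sum_{j\ge0}\chi_j\le C\log^2n$, and $\|f_+(a)\|^2\le2\|f(a)\|^2$ for all $a\in\cV$.
\end{lemma}
\begin{proof}
If the iterates of some $a$ decayed too slowly, two distant lags of the series would be almost perfectly correlated in the sample. We show that this is impossible. Put $\eta=10^{-3}$, $\ell=\lceil K\log n\rceil$ and $\mathcal I=\{3\ell,\ldots,n-1\}$. Let
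$$
X_t^\ell=\sum_{i=0}^{\ell-1}\Psi^i\epsilon_{t-i},\qquad Y_t=X_t^\ell1\{\|X_t^\ell\|\le R\},
$$
and call $t$ \emph{bad} if $\|X_t^\ell\|>R$. The constants $R,K$ are chosen in a).

\textbf{a)} \emph{W.h.p., any $\ell$ consecutive times in $[0,n]$ include at most $\eta\ell$ bad ones.} Let $\theta=\sqrt\rho$ and $L_s=\#\{i\ge0:\theta^i\|\epsilon_s\|>(1-\theta)R\}$. If $t$ is bad, then $i<L_{t-i}$ for some $0\le i<\ell$. So the number in question is at most a sum of $2\ell$ of the i.i.d.\ variables $L_s$. Since $\theta^{-L_s}\le1+\|\epsilon_s\|/(\theta(1-\theta)R)$, we can fix $R$ with $\E\theta^{-L_s}\le\theta^{-\eta/4}$. The sum then exceeds $\eta\ell$ with probability at most $\theta^{\eta\ell/2}$. Fix $K$ such that this is at most $n^{-2}$, and take a union bound.

This choice also gives $\rho^\ell\le n^{-2}$. By Markov's inequality, $\beta:=\|X_n\|^2/(n\tau)=o_p(\ell^{-2})$ and
\begin{equation}\label{small}
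\frac1{n\tau}\sum_{t=0}^{3\ell-1}\|X_t\|^2+\frac1{n\tau}\sum_{t=0}^{n-1}\|X_t-X_t^\ell\|^2+\frac1\tau\Big\|\frac1n\sum_{t\in\mathcal I}X_t\Big\|^2\tp0 .
\end{equation}

\textbf{b)} We use Lemma 1 of \citet{Oliveira}. If $y_1,\ldots,y_N$ are i.i.d.\ vectors with $\|y_1\|^2\le b$ and $\|\E y_1\otimes y_1\|\le1$, then for $0<s\le1$ and an absolute constant $c>0$,
$$
\pr\Big(\Big\|\frac1N\sum_iy_i\otimes y_i-\E y_1\otimes y_1\Big\|>s\Big)\le(2N)^2e^{-cNs^2/b}.
$$
The bound is free of the dimension and extends to $\cH$ by projection. Let $W=(\E Y_0\otimes Y_0+\tau I)^{-1/2}$. For $0\le j<\ell$ and $2\ell\le j'<3\ell$, put
$$
y_t=3^{-1/2}(WY_{t-j},WY_{t-j'},1)\in\cH\oplus\cH\oplus\mathbb R .
$$
These vectors satisfy the conditions with $b=C/\tau$, and they are i.i.d.\ within each residue class of $t$ modulo $4\ell$. In each class, $N/b$ is of order $\log^2n$. A union bound gives
\begin{equation}\label{conc}
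\max_{j,j'}\Big\|\frac1n\sum_{t\in\mathcal I}y_t\otimes y_t-\E y_0\otimes y_0\Big\|\tp0 .
\end{equation}

\textbf{c)} The rest is deterministic, on an event of probability tending to 1, and all $o(1)$ terms are uniform in $a$. On $\cV$ we have $\tau\|a\|^2\le\|f(a)\|^2$. Hence $\|f_+(a)\|^2\le(1+\beta)\|f(a)\|^2$, which gives the second claim. Let $a\in\cV$, $\|f(a)\|=1$, $a_j=(\hP^T)^ja$ and $r_j=\|(I-P)f_+(a_j)\|$. By (\ref{normal}),
$$
\|f(a_{j+1})\|^2+r_j^2\le(1+\beta)\|f(a_j)\|^2 .
$$
In particular $\chi_j^2\le2$ for $j\le3\ell$. Suppose that $\|f(a_{3\ell})\|^2>1-\eta/\ell$. Then $\sum_{j<3\ell}r_j^2\le\eta/\ell+6\ell\beta\le2\eta/\ell$, and so $\sum_{j<3\ell}r_j\le\sqrt{6\eta}$.

Give sequences on $\mathcal I$ the scalar product $n^{-1}\sum_{t\in\mathcal I}x_tx'_t$, and put $x^j_t=\ip{a_j}{X_{t-j}}$. By (\ref{small}), $\|x^0\|=1-o(1)$ and $\ip{x^0}1=o(1)$. Since $x^j_t-x_t^{j+1}=\ip{a_j}{\hat\epsilon_{t-j}}$, we get $\|x^j-x^0\|\le\sqrt{6\eta}$ for $j\le3\ell$. By a), the average of
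$$
\frac1n\sum_{t\in\mathcal I}(x_t^0)^21\{t-j\text{ is bad}\}
$$
over $0\le j<\ell$ is at most $\eta$. Choose $j$ in this range for which the expression is at most $\eta$, and likewise $j'\in[2\ell,3\ell)$. By (\ref{small}), the sequences $z_t=\ip{a_j}{Y_{t-j}}$ and $z'_t=\ip{a_{j'}}{Y_{t-j'}}$ are within $\sqrt{6\eta}+\sqrt\eta+o(1)\le4\sqrt\eta$ of $x^0$. Consequently
$$
\ip z{z'}\ge1-8\sqrt\eta-16\eta-o(1)>1/2,\qquad |\ip z1\ip{z'}1|\le16\eta+o(1).
$$
On the other hand, (\ref{conc}) gives $\|W^{-1}a_j\|^2\le\|z\|^2+o(1)\|W^{-1}a_j\|^2+\tau\|a_j\|^2$. So $\|W^{-1}a_j\|\le C$, and the same holds for $j'$. As $Y_{t-j}$ and $Y_{t-j'}$ are independent, (\ref{conc}) now yields
$$
\ip z{z'}=\ip{a_j}{\E Y_0}\ip{a_{j'}}{\E Y_0}+o(1)=\ip z1\ip{z'}1+o(1).
$$
This is a contradiction. Hence $\chi_{3\ell}^2\le1-\eta/\ell$, and submultiplicativity gives $\sum_j\chi_j\le C\ell^2$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{bootpos}})
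As in \citet{FN}, take conditionally i.i.d.\ pairs $(\epsilon_t',\epsilon_t^*)$, $t\in\mathbb Z$, which attain $d_2(F,\hat F_n)$. Write $\|Z\|_*=(\E^*\|Z\|^2)^{1/2}$.

\textbf{a)} We first show
\begin{equation}\label{impulse}
\Theta_n:=\sum_{h\ge0}\|\hP^h\epsilon_0^*-\Psi^h\epsilon_0'\|_*\tp0,\qquad \sum_{h\ge0}\|\hP^h\|=o_p(\sqrt n).
\end{equation}
Lemma \ref{basic} gives $\nu_n=o_p(\log^{-2}n)$, so $\nu_n\sum_j\chi_j\tp0$ by Lemma \ref{stab}. W.h.p., all $b\in\cV$ satisfy $\E^*\ip b{\epsilon_0^*}^2\le\|f_+(b)\|^2\le2\|f(b)\|^2$ and $\tau\|b\|^2\le\|f(b)\|^2$. Apply this to $b=(\hP^T)^j\Delta_n^Te_i$ and sum over $i$. Since $\sum_i\|f(\Delta_n^Te_i)\|^2=\nu_n^2$,
$$
\|\Delta_n\hP^j\epsilon_0^*\|_*\le\sqrt2\,\chi_j\nu_n,\qquad \|\Delta_n\hP^j\|\le\tau^{-1/2}\chi_j\nu_n .
$$
Put $B=\Psi\hat\Pi$, so $\|B\|\le\rho$. The identity $\hP^h-B^h=\sum_{j<h}B^{h-1-j}\Delta_n\hP^j$ gives the second part of (\ref{impulse}) and $\sum_h\|(\hP^h-B^h)\epsilon_0^*\|_*\tp0$. The same expansion of $B^h-\Psi^h$ gives
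$$
(1-\rho)\sum_h\|B^h\epsilon_0^*-\Psi^h\epsilon_0'\|_*\le d_2(\hat F_n,F)+\sum_j\|(I-\hat\Pi)\Psi^j\epsilon_0'\|_* .
$$
The $j$th summand is at most $C\rho^j$ and at most $(\tr(I-\hat\Pi)\Gamma)^{1/2}$. Theorem \ref{pos} and Lemma \ref{basic} complete the proof of (\ref{impulse}).

\textbf{b)} Let $\tilde X_t=\sum_h\hP^h\epsilon^*_{t-h}$, $X_t'=\sum_h\Psi^h\epsilon'_{t-h}$ and
$$
\Phi_t=\phi(\tilde X_t,\ldots,\tilde X_{t+m})-\phi(X'_t,\ldots,X'_{t+m}).
$$
We use the martingale projections of \citet{Wu}. Let $\mathcal P_s=\E^*(\cdot|\mathcal F_s)-\E^*(\cdot|\mathcal F_{s-1})$, where $\mathcal F_s$ is generated by the pairs up to time $s$. Then $\Phi_t-\E^*\Phi_t=\sum_{h\ge0}\mathcal P_{t+m-h}\Phi_t$. Doob's inequality, applied for each $h$, gives
$$
n^{-1/2}\Big\|\max_{j\le n-m}\Big\|\sum_{t=0}^j(\Phi_t-\E^*\Phi_t)\Big\|\Big\|_*\le C\sum_{h\ge0}\|\mathcal P_{m-h}\Phi_0\|_* .
$$
Each summand is at most $\|\Phi_0\|_*\le C\Theta_n$. For $h\ge m$, replacing the pair at time $m-h$ by an independent copy also bounds it by $C\sum_{i=h-m}^h(\|\hP^i\epsilon_0^*\|_*+\|\Psi^i\epsilon_0'\|_*)$. So for every $h_0>m$ the sum is at most $C(h_0\Theta_n+\rho^{h_0})$. Hence it is $o_p(1)$.

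\textbf{c)} Finally, $X_t^*-\tilde X_t=\hP^t(X_0^*-\tilde X_0)$ with $\|X_0^*-\tilde X_0\|_*=O_p(1)$. By (\ref{impulse}), $n^{-1/2}\sum_t\|X_t^*-\tilde X_t\|_*\tp0$, so we may replace $\tilde X_t$ by $X_t^*$. The same bound gives $\sqrt n\,\E^*\bar X_n^*\tp0$, and with it the claim on the mean.
\end{proof}

\subsection{Construction of the counterexamples}

From now on $n$ runs through a subsequence on which $\kappa_n:=n\tau_n+1/n\to0$. Let
$$
\mathcal E_n=\{\hat\lambda_{k_n}>\max(\tau_n,\hat\lambda_{k_n+1})\}.
$$
This is an open set of samples. On it, $\hat k=k_n$ and $\hP$ is a continuous function of the sample.

A \emph{finite model} is a process $U_t=\Psi_0U_{t-1}+\xi_t$ in $\cH_d=\operatorname{span}(e_1,\ldots,e_d)$, where $\xi_t$ has a nonsingular covariance matrix and $\Psi_0$ vanishes on $\cH_d^\perp$. We shall perturb a finite model so that the fit fails at one large sample size. Baire's theorem then produces models in which it fails infinitely often.

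Let $\cK$ be a closed shift-invariant subspace of the real $L^2$ space of an i.i.d.\ sequence, whose $t$th term consists of $\xi_t$ and possibly further variables. The forward shift $S$ is an orthogonal operator on $\cK$. We assume that $\cK$ contains $u_i=\ip{U_0}{e_i}$, $i\le d$. Let $\cU$ be their span and $Q$ the projection onto $\cU^\perp$. For $x\in\cK$ put
$$
[x]=n^{-1/2}(x,Sx,\ldots,S^{n-1}x)\in\mathbb R^n .
$$
By the ergodic theorem, $\ip{[x]}{[y]}\to\ip xy$. We say that random matrices $M_n$ \emph{represent} a bounded operator $M$ on $\cK$ if $\|M_n\|\le C$ w.h.p.\ and $\|M_n[x]-[Mx]\|\tp0$ for every $x\in\cK$. This relation is preserved by sums and products. By polynomial approximation, it is also preserved by continuous functions of self-adjoint operators.

The following limit is standard in perturbation theory.

\begin{lemma}\label{coupling}
Let $M$ and $A\ge0$ be bounded and self-adjoint, $\|M\|\le C<z$, and let $P_0$ project onto $\ker A$. Let $\phi$ be continuous and vanish at infinity. As $\Lambda\to\infty$, in the strong operator topology,
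$$
(z+\Lambda A-M)^{-1}\to\sum_{j\ge0}z^{-j-1}(P_0M)^jP_0,\qquad \phi(M\pm\Lambda A)\to P_0\phi(P_0MP_0).
$$
If $A\ge(I-P_0)/2$, the convergence is in norm, uniformly in $A$, $M$ and the underlying space.
\end{lemma}
\begin{proof}
By the spectral theorem, $(z+\Lambda A)^{-1}\to P_0/z$ in the stated sense. The Neumann series gives the first limit. Now $\phi(M-\Lambda A)$ is a continuous function of this resolvent, and that function vanishes at $0$. Approximate it by polynomials. For the other sign, replace $M$ by $-M$.
\end{proof}

Both constructions have the form
\begin{equation}\label{pad}
X_t=(U_t,\ n^{-1/2}D_t,\ V_t,\ Z_t),
\end{equation}
with the four blocks in orthogonal finite-dimensional subspaces of $\cH$. Here $V_t$ has a fixed dimension $p$. The $D_t$ are i.i.d.\ standard normal of dimension $k_n-d-p$, independent of everything else. They only use up the surplus components, and $\E\|n^{-1/2}D_t\|^4\to0$.

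Let $D$ and $D_+$ be the matrices with rows $n^{-1/2}D_t$ and $n^{-1/2}D_{t+1}$, $0\le t<n$. For $x\in\cK$,
\begin{equation}\label{dummy}
\|D^TD-I\|+\|D^TD_+\|+\|D^T[x]\|+\|D_+^T[x]\|\tp0 .
\end{equation}
The last two terms have second moments $O(k_n/n)$. For the first two, recall that the sample covariance matrix of $N$ standard normal vectors of dimension $o(N)$ is consistent in operator norm \citep[Theorem II.13]{DS}. Apply this to $(D_t,D_{t+1})$ for even and for odd $t$.

\begin{lemma}\label{transfer}
Suppose that the Gram matrix of the $(V_t,Z_t)$, $0\le t<n$, equals
$$
c_nI+\mu_nM_n,\qquad M_n=B_n+\sum_{i=1}^p[v^i]\otimes[v^i],
$$
where $0<\mu_n\to0$, $v^i\in\cK$, $B_n$ represents $B$, and $B_n\le(\theta+o_p(1))I$. Suppose also that $c_n+\mu_n\theta\ge\kappa_n$. Put $M=B+\sum_iv^i\otimes v^i$, and assume that $QMQ$ has $p$ orthonormal eigenvectors in $\cU^\perp$ with eigenvalues $\zeta_i>\theta$. Let $\cW$ be the sum of their span and $\cU$. Let $O$ have the columns $[w]$, where $w$ runs through an orthonormal basis of $\cW$. Then, with $\tilde G=(G-c_nI)/\mu_n$:\\
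a) $\phi(\tilde G)$ represents $Q\phi(QMQ)$ for every continuous $\phi$ vanishing at infinity.\\
b) If $\theta<\theta'<\min\zeta_i$, then w.h.p.\ exactly $k_n$ eigenvalues of $\tilde G$ exceed $\theta'$, and $\mathcal E_n$ holds. Moreover, $\|P-DD^T-OO^T\|\tp0$.
\end{lemma}
\begin{proof}
We have $\tilde G=A/\mu_n+M_n$ with $A=n\sum_i[u_i]\otimes[u_i]+DD^T$. By (\ref{dummy}), w.h.p.\ $A$ has rank $k_n-p$ and its nonzero eigenvalues exceed $1/2$. The projection $Q_n$ onto its kernel represents $Q$. Lemma \ref{coupling} gives
$$
\|\phi(\tilde G)-Q_n\phi(Q_nM_nQ_n)\|\tp0,
$$
which proves a).

Let $P'$ be the spectral projection of $\tilde G$ for $(\theta',\infty)$. Its rank is at most $k_n$ w.h.p., because $\tilde G-B_n$ has rank at most $k_n$. Choose $C$ with $\tilde G\ge-CI$ w.h.p., and $\phi$ equal to $1$ on $[-C,\theta']$ and to $0$ at the $\zeta_i$. Then $\|(I-P')x\|\le\|\phi(\tilde G)x\|$ for all $x$. By the last display and a), $\|\phi(\tilde G)D\|+\|\phi(\tilde G)O\|\tp0$. The matrix $(D,O)$ has $k_n$ columns and is asymptotically an isometry. Hence $P'$ has rank $k_n$ w.h.p., and $\|P'-DD^T-OO^T\|\tp0$. Finally, $n\hat\lambda_{k_n}>c_n+\mu_n\theta>n\tau_n$, so $\mathcal E_n$ holds and $P=P'$.
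\end{proof}

\begin{lemma}\label{collapse}
Take a finite model in $\cM_1$ or $\cM_2$, and $\varepsilon>0$. For all large $n$ there is a model in the same space, at distance less than $\varepsilon$, for which
\begin{equation}\label{failA}
\pr\Big(\mathcal E_n,\ \ \frac1n\sum_{t=1}^n\|\hat\epsilon_t\|^2+n\var^*\ip{\bar X_n^*}{e_1}<\varepsilon\Big)>1-\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $\cK$ be the closed linear span of the coordinates of all $\xi_t$. On it, $S$ has absolutely continuous spectrum $\{e^{i\omega}:|\omega|\le\pi\}$. For a finite-dimensional $\cW\supset\cU$ with projection $P_\cW$, let $T=P_\cW S|_\cW$. The spectral radius of $T$ is less than 1, since an eigenvalue of modulus 1 would be an eigenvalue of $S$. Define
$$
\Upsilon(\cW)=\sum_{i=1}^d\|(I-P_\cW)Su_i\|^2+\|(I-P_\cW)S(I-T)^{-1}u_1\|^2 .
$$
Among spaces of a given dimension, $\Upsilon$ is continuous in $P_\cW$. We find a space with small $\Upsilon$, realize it by principal components, and show that $\Upsilon$ bounds the statistic in (\ref{failA}).

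\textbf{a)} \emph{A band-limited space of regressors.} Let $J$ be the spectral projection of $S$ for $\{|\omega|\ge\alpha\}$, with small $\alpha>0$, and let $J^c=I-J$. The spectral density matrix of $U_t$ is continuous and positive definite. So for $u\in\cU$, with $C$ independent of $\alpha$,
\begin{equation}\label{band}
\|J^cu\|\le C\alpha^{1/2}\|u\|,\qquad\|Ju\|\ge\|u\|/2,\qquad\|(I-S^{\pm1})^{-1}Ju\|\le C\alpha^{-1/2}\|u\| .
\end{equation}
Let $P_0$ project onto $J\cK\cap\cU^\perp=J\cK\ominus J\cU$. Put
$$
\cY_m=\operatorname{span}\{S^{-j}u_i:1\le j\le m,\ i\le d\},\qquad\cW_m=\cU\oplus P_0\cY_m,\qquad\cW_\infty=\cU\oplus P_0\cK .
$$
A trigonometric polynomial that vanishes on an arc is zero. Hence the $JS^{-j}u_i$, $0\le j\le m$, $i\le d$, are linearly independent, and $\dim P_0\cY_m=dm$. By Runge's theorem, every power of $e^{i\omega}$ is a uniform limit on $\{|\omega|\ge\alpha\}$ of polynomials in $e^{-i\omega}$. By symmetry their coefficients can be taken real. As $\bigcup_m\cY_m$ contains the coordinates of $\xi_{-1},\xi_{-2},\ldots$, it follows that $\bigcup_mJ\cY_m$ is dense in $J\cK$. This is the classical determinism of band-limited series. Thus $\bigcup_m\cW_m$ is dense in $\cW_\infty$.

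For $g\in\cW_\infty$, let $u_g$ be its component in $\cU$. Then $J^cg=J^cu_g$ and $\|u_g\|\le2\|Jg\|$. Also $J\cW_\infty=J\cK$. Choosing $g$ with $Jg=JSu_i$ shows that $\operatorname{dist}(Su_i,\cW_\infty)\le C\alpha^{1/2}$. This handles the first term of $\Upsilon$.

For the second term, (\ref{band}) gives, for every $g\in\cW_\infty$,
$$
\tfrac14\|u_g\|^2\le\ip g{Ju_g}=\ip{(I-S)g}{(I-S^{-1})^{-1}Ju_g}\le C\alpha^{-1/2}\|(I-S)g\|\,\|u_g\| .
$$
Therefore
\begin{equation}\label{poincare}
\|J^cg\|\le C\|(I-S)g\|,\qquad\|g\|\le C\alpha^{-1}\|(I-S)g\| .
\end{equation}
Choose $h\in\cW_\infty$ with $Jh=(I-S)^{-1}Ju_1$. Then $\|J^ch\|\le C$. So
$$
u':=u_1-(I-S)h=J^cu_1-(I-S)J^ch
$$
lies in $J^c\cK$ and has norm at most $C\alpha^{1/2}$. For $\cW=\cW_m$, put $x=(I-T)^{-1}u_1$ and $g=x-P_\cW h$. As $m\to\infty$ with $\alpha$ fixed,
$$
r:=(I-P_\cW)Sx=u_1-(I-S)x=u'-(I-S)g+o(1).
$$
Since $r\perp g$, (\ref{poincare}) yields
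$$
\tfrac12\|(I-S)g\|^2=\ip g{(I-S)g}=\ip{J^cg}{u'}+o(1)\|g\|\le(C\alpha^{1/2}+o(1))\|(I-S)g\| .
$$
Hence $\|r\|\le C\alpha^{1/2}+o(1)$, and $\limsup_m\Upsilon(\cW_m)\le C\alpha$. Fix $\alpha$ and $m$ with $\Upsilon(\cW_m)<\varepsilon/2$, and put $p=dm$.

\textbf{b)} \emph{Realization as an eigenspace.} Fix $\gamma>0$ with $\gamma\sqrt p<\min(\varepsilon,1-\|\Psi_0\|)/2$. Let $v^1,\ldots,v^p$ be the vectors $\gamma^jS^{-j}u_i$, $1\le j\le m$, $i\le d$, and put $R=\sum_iv^i\otimes v^i$. The range of $P_0RP_0$ is $P_0\cY_m$. Take a continuous $\phi$ with compact support in $(0,\infty)$, equal to $1$ at the nonzero eigenvalues of $P_0RP_0$.

For an even function $L(\omega)\ge0$, write $L(S)$ for the corresponding function of $S$, and let $M=R-L(S)$. First take $L(\omega)=\Lambda(\alpha-|\omega|)_+$. The kernel of $QL(S)Q$ in $\cU^\perp$ is then $P_0\cK$. By Lemma \ref{coupling}, $\phi(QMQ)x\to x$ for $x\in P_0\cY_m$ as $\Lambda\to\infty$. For large $\Lambda$, replace $L$ by a sufficiently close Fej\'er mean
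$$
L(\omega)=\sum_{|j|\le q}L_je^{ij\omega}\ge0,\qquad L_j=L_{-j},\quad q\ge1 .
$$
The positive spectral subspace of $QMQ$ then contains $P_0\cY_m$ up to an arbitrarily small error. Its dimension is at most $p$, because $M\le R$. So its dimension is exactly $p$, and it is arbitrarily close to $P_0\cY_m$. Fix $L$ such that the sum $\cW$ of this subspace and $\cU$ satisfies $\Upsilon(\cW)<\varepsilon/2$.

\textbf{c)} \emph{The model.} Let $\delta_n=n^{-2q-2}$ and $\mu_n=\kappa_n\delta_n$. With the standard basis $b_0,\ldots,b_q$ of $\mathbb R^{q+1}$, put
$$
y_0=b_0-\delta_n\sum_{j=1}^qn^{2j}L_jb_j,\qquad y_j=n^{-2j}b_j\quad(1\le j\le q).
$$
The matrix $N$ with $Ny_j=y_{j+1}$ for $j<q$ and $Ny_q=0$ has norm $O(n^{-2})$. Let the $\eta_t$ be i.i.d.\ uniform on the signed coordinate vectors of $\mathbb R^{n^3}$, independent of the rest. In (\ref{pad}) take
$$
V_t=(\mu_n/n)^{1/2}(\gamma U_{t-1},\ldots,\gamma^mU_{t-m}),\qquad Z_t=\kappa_n^{1/2}\sum_{j=0}^qy_j\eta_{t-j}^T ,
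$$
where the matrices $Z_t$ carry the Frobenius scalar product. Then $Z_t=NZ_{t-1}+\kappa_n^{1/2}y_0\eta_t^T$, and $V_t$ is linear in $(U_{t-1},V_{t-1})$. So $X_t$ is a FAR(1)-process. Its operator satisfies $\|\Psi-\Psi_0\|_\cS\le\gamma\sqrt p+O(n^{-1/2})$, and its innovation law tends to that of $\xi_t$ in $d_4$.

W.h.p.\ $\eta_{-q},\ldots,\eta_n$ are orthonormal. The Gram matrix of the $Z_t$ is then $c_nI+\mu_nB_n$, with $c_n\ge\kappa_n$ and $B_n=-(L_{s-t})_{s,t}\le0$. This Toeplitz matrix represents $-L(S)$. Thus Lemma \ref{transfer} applies with $\theta=0$.

For $\cM_2$, take instead $\eta_t\sim N(0,I/n')$ in $\mathbb R^{n'}$. Choose $n'$ so large that the Gram matrix of $\eta_{-q},\ldots,\eta_n$ is $I+o_p(\delta_n)$ in norm. This changes $B_n$ by $o_p(1)$ in norm. The model is Gaussian, and $\|\Psi-\Psi_0\|\le\gamma+O(n^{-2})$.

\textbf{d)} \emph{The fit.} By Lemma \ref{transfer}, $P$ represents $P_\cW$. We have $f_+(e_i)=[Su_i]$ for $i\le d$, and $\E\|X_t-U_t\|^2\to0$. By (\ref{normal}), $n^{-1}\sum_t\|\hat\epsilon_t\|^2$ tends in probability to the first term of $\Upsilon(\cW)$.

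Define the matrix $S_n$ by $S_nf(a)=f_+(a)$ for $a\in\cV$ and $S_n=S_nP$. It differs from $P$ followed by the left shift, with last entry $0$, by at most $\beta^{1/2}$ in norm, where $\beta=n^{-1}\ip{\hG^\dagger X_n}{X_n}$. The proof of Lemma \ref{transfer} applies equally to the Gram matrix of $X_0,\ldots,X_n$. It shows that the number $h$ of Lemma \ref{lev} equals $\|D_n\|^2/n+o_p(1)=o_p(1)$. Hence $\beta\tp0$.

It follows that $S_n$ represents $SP_\cW$ and, by (\ref{dummy}), that $\|PS_n-OTO^T\|\tp0$. As $T$ has spectral radius less than 1, some fixed power of $PS_n$ has norm at most $1/2$ w.h.p. So $S_n^i=S_n(PS_n)^{i-1}$ decays geometrically in $i$, with constants independent of $n$. By (\ref{normal}), $f_+((\hP^T)^ie_1)=S_n^i[Su_1]$. Writing $\bar X_n^*$ in terms of the independent $\epsilon_t^*$, we obtain
$$
n\var^*\ip{\bar X_n^*}{e_1}\le\frac1n\sum_{j=0}^{n-2}\Big\|(I-P)\sum_{i=0}^jS_n^i[Su_1]\Big\|^2\tp\Big\|(I-P_\cW)S\sum_{i\ge0}T^iu_1\Big\|^2 .
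$$
The limit is the second term of $\Upsilon(\cW)$, and (\ref{failA}) follows.
\end{proof}

For the predictor we need a different perturbation. If $\ip{\epsilon_0}{e_1}$ is not a.s.\ zero, put
$$
m_1=\E|\ip{\epsilon_0}{e_1}|,\qquad m_2=(\E\ip{\epsilon_0}{e_1}^2)^{1/2},\qquad z=2000\,\frac{m_2}{m_1},\qquad c(F)=\frac{m_1}{40z^4}.
$$
On this open set of laws, $c(F)$ is positive and continuous.

\begin{lemma}\label{predfail}
Take a finite model in $\cM_3$, and $\varepsilon>0$. For all large $n$ there is a model in $\cM_3$, at distance less than $\varepsilon$, for which
\begin{equation}\label{failB}
\pr\Big(\mathcal E_n,\ \ \pr\big(\|\hP X'-\Psi X'\|>c(F)\,\big|\,X_0,\ldots,X_n\big)>1/5\Big)>1-\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{a)} \emph{The model.} Let $a_t,r_t,\sigma_t$ be uniform on $\{0,1\}$, $\{-1,0,1\}$ and $\{\pm\sqrt2\}$, respectively, all independent of each other and of $(\xi_t)$. Put $s_t=r_t^2-2/3$ and $g_t=\operatorname{sgn}\ip{\xi_t}{e_1}$. Let $\cK$ be the whole $L^2$ space of these sequences, and
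$$
v'=(1-a_0)\sigma_0,\qquad b=a_0s_0,\qquad v=\vartheta(v'+\delta b).
$$
Here $0<\delta<\min(1,\varepsilon)/8$ is small, and $\vartheta$ is chosen below. Note that $\|v'\|=1$, $\|b\|=1/3$ and $v',b\perp\cU$. Let
$$
y_t=a_t\Big(\frac{r_t}2,\ \frac12,\ \Big(\frac{3-r_t^2}4+\delta g_t\Big)^{1/2}\Big)^T,\qquad N(x_1,x_2,x_3)^T=(0,4\delta x_1,0)^T .
$$
With the signed coordinate vectors $\eta_t$ of the preceding proof, take in (\ref{pad})
$$
V_t=(\kappa_n/n)^{1/2}S^tv,\qquad Z_t=\kappa_n^{1/2}(y_t\eta_t^T+Ny_{t-1}\eta_{t-1}^T).
$$
This is a FAR(1)-process with $\|\Psi-\Psi_0\|=4\delta$, and $\Psi$ vanishes on the $V$-coordinate. Its innovation law tends to that of $\xi_t$ in $d_4$ and has the same $c(F)$.

W.h.p.\ the Gram matrix of the $Z_t$ is $\kappa_nB_n$, where $B_n$ is tridiagonal with
$$
(B_n)_{tt}=a_t(1+\delta g_t)+4\delta^2a_{t-1}r_{t-1}^2,\qquad(B_n)_{t,t+1}=\delta a_tr_t .
$$
It represents $B=a_0+\delta H+4\delta^2a_{-1}r_{-1}^2$, where random variables act by multiplication and
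$$
H=a_0g_0+a_0r_0S+a_{-1}r_{-1}S^{-1},\qquad\|H\|\le3 .
$$
Both $B_n$ and $B$ have norm at most $\theta=1+4\delta$.

\textbf{b)} \emph{The eigenvector.} Let $\zeta=1+\delta z$, $R=(\zeta-QBQ)^{-1}$ on $\cU^\perp$, and $w=R(v'+\delta b)$. Choose $\vartheta=\ip{v'+\delta b}w^{-1/2}$. Then $w$ is an eigenvector of $QBQ+v\otimes v$ with eigenvalue $\zeta$. As the perturbation has rank one, this simple eigenvalue is the only spectrum above $\theta$. So Lemma \ref{transfer} applies with $p=1$, $c_n=0$ and $\mu_n=\kappa_n$.

We have $\|R\|\le1/(\delta(z-4))$, $\|Bv'\|\le4\delta$ and $\zeta Rv'=v'+RQBv'$. Since $z\ge2000$, it follows that $\|w-v'\|\le1/100$ for small $\delta$. Then $\vartheta$, $\zeta$ and $\|w\|$ all lie in $[0.98,1.02]$.

\textbf{c)} \emph{Its correlation with the future.} Let $\xi=\ip{\xi_1}{e_1}$. Changing the signs of all $\sigma_t$ commutes with $R$ and fixes $\xi$, so $\ip\xi{Rv'}=0$. Let $P_0$ project onto $a_0\cK\cap\cU^\perp$. Lemma \ref{coupling}, with $A=Q(1-a_0)Q$ and $\Lambda=1/\delta$, gives
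$$
\ip\xi w=\ip\xi{\delta Rb}\to\sum_{j\ge0}z^{-j-1}\ip\xi{(P_0H)^jb}\qquad(\delta\to0).
$$
Expand $(a_0H)^jb$ over paths of $j$ steps in $\mathbb Z$ starting at $0$. Staying at $t$ contributes $g_t$, and crossing the edge $\{t,t+1\}$ contributes $r_t$. Each visited site contributes $a_t$, and the endpoint $t'$ contributes $s_{t'}$. Since $\E s_0=\E s_0r_0=0$, a path has conditional mean zero given $(\xi_t)$ unless it crosses $\{t',t'+1\}$ at least twice.

For $j\le2$, the remaining paths contain no $g_t$. Hence $(a_0H)^jb$ is orthogonal to $\cU$ and to $\xi$, and it equals $(P_0H)^jb$. For $j=3$ we use $P_0\xi=a_0\xi$. A contributing path must also stay once at the site $1$, and the only such path is $0,1,1,0$. Thus
$$
\ip\xi{(P_0H)^3b}=\E(a_0a_1)\,\E(s_0r_0^2)\,\E(g_1\xi)=m_1/18 .
$$
The terms with $j\ge4$ add up to at most $54m_2z^{-5}=0.027m_1z^{-4}$ in absolute value. So for small $\delta$,
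\begin{equation}\label{coef}
\frac{\ip\xi w}{\vartheta\zeta\|w\|^2}>\frac{0.028\,m_1z^{-4}}{1.02^4}>c(F).
\end{equation}

\textbf{d)} \emph{The prediction.} Fix such a $\delta$. By Lemma \ref{transfer} b), w.h.p.\ the inverse of $\tilde G=G/\kappa_n$ on the range of $P$, extended by zero, equals $\phi(\tilde G)$. Here $\phi$ is continuous, vanishes below a point slightly above $\theta$, and equals $1/x$ from a point slightly below $\zeta$ onwards. Let $e_V$ be the unit vector of the $V$-coordinate. Every $a\in\cV$ equals $\sqrt n\sum_t(G^{-1}f(a))_tX_t$, with the inverse taken on the range of $P$. Taking $a=\hP^Te_1$, we get from (\ref{normal}) and Lemma \ref{transfer} a)
$$
(\kappa_n/n)^{1/2}\ip{\hP e_V}{e_1}=\ip{[Su_1]}{\phi(\tilde G)[v]}\tp\frac{\ip{Su_1}w\ip wv}{\zeta\|w\|^2}.
$$
The limit is the left side of (\ref{coef}), since $Su_1-\xi\in\cU$ and $\ip wv=1/\vartheta$.

With probability $1/2$, the variable $a_0$ belonging to $X'$ is zero. The $V$-coordinate of $X'$ is then $\pm\sqrt2\,\vartheta(\kappa_n/n)^{1/2}$, with a fair sign independent of all other coordinates. For at least one of the two signs, $|\ip{\hP X'-\Psi X'}{e_1}|>c(F)$. So w.h.p.\ the conditional probability in (\ref{failB}) is at least $1/4$.
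\end{proof}

\begin{proof}(\textbf{Theorems \ref{neg} and \ref{bootneg}})
In each of the three spaces, $\Gamma$ and the law of $(X_0,\ldots,X_n)$ depend continuously on the model, by the moving average representation. For every $j$, the finite models with $d\ge j$ are dense: project $\Psi$ and $F$ onto $\cH_d$ and add a little Gaussian noise in $\cH_d$.

We may also require the $d$ positive eigenvalues of $\Gamma$ to be distinct. To see this, take a nearby matrix $\Gamma'$ with distinct eigenvalues. Put $\Sigma=\Gamma-\Psi_0\Gamma\Psi_0^T$ and $\Sigma'=\Gamma'-\Psi_0\Gamma'\Psi_0^T$, and replace $\xi_t$ by $\Sigma'^{1/2}\Sigma^{-1/2}\xi_t$.

Consider the conditions
\begin{gather*}
\lambda_1>\ldots>\lambda_j,\qquad\E\ip{(I-\Psi)^{-1}\epsilon_0}{e_1}^2>0,\\
\max_{i\le j}\|s(\Gamma+sI)^{-1}e_i\|<1/j\quad\text{for some }s>0 .
\end{gather*}
They define an open set, which is dense because it contains the finite models just described. The expectation is the asymptotic variance of $\sqrt n\ip{\bar X_n}{e_1}$. The last condition bounds the projection of $e_i$ onto $\ker\Gamma$ by $1/j$. Intersecting over $j$ shows that regularity is generic.

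In $\cM_1$ or $\cM_2$, let $\mathcal O_j$ be the set of models for which (\ref{failA}) holds with $\varepsilon=1/j$ for some $n\ge j$. The event in (\ref{failA}) is an open set of samples, so $\mathcal O_j$ is open by the portmanteau theorem. It is dense by Lemma \ref{collapse}. Every model in $\bigcap_j\mathcal O_j$ has a subsequence along which both statistics in (\ref{failA}) tend to $0$ in probability. This proves Theorem \ref{neg} a) and the first claim of Theorem \ref{bootneg}. By Chebyshev's inequality, the bootstrap quantiles are then $o_p(n^{-1/2})$. As $\sqrt n\ip{\bar X_n}{e_1}$ has a nondegenerate normal limit, the coverage tends to $0$.

In $\cM_3$, define $\mathcal O_j$ by (\ref{failB}), among the models for which $c(F)$ is defined. On $\mathcal E_n$, the inner probability in (\ref{failB}) is lower semicontinuous, jointly in the sample and the model. Hence the outer probability is lower semicontinuous in the model, and $\mathcal O_j$ is open. It is dense by Lemma \ref{predfail}. Intersecting over $j$ proves Theorem \ref{neg} b).
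\end{proof}

\end{document}
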